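# How Many Layers Can Be Learned at Once? A Tight Trade-off for Hierarchical Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The known provable algorithms for the hierarchical image model of Malach and Shalev-Shwartz return to the data once for every level. We ask whether this is necessary, and answer the question for random models in which every patch can occur. Suppose there are $k$ levels, patches of size $s$ and $d$ patches per class. We show that the batch size needed to learn in $R$ rounds, measured as the inverse squared tolerance of statistical queries, is
$$d^{\,k/(1-(1-1/s)^R)},$$
up to lower order terms in the exponent. A polynomial time algorithm attains this bound by learning a geometrically growing number of layers in each round. Below the bound, even exponentially many queries do not give twice the accuracy of guessing. In particular, when the number of classes is polynomial in the image size, $\Theta(\log k)$ rounds are necessary and sufficient to match layer-by-layer training.

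## 1 Introduction

Hierarchical generative models are among the few settings in which networks of arbitrary depth can be trained with guarantees. The existing guarantees are of three kinds. The first assumes exact gradients, and shows that correlations between patches and labels reveal the latent classes [16]. The second draws the rules of the model at random, and bounds the number of examples needed to measure these correlations [2, 21]. The third replaces the label by neighboring latent classes [13]. All three learn one layer, run the data through it, and only then measure the statistics of the next layer.

This is especially visible in the work of Malach and Shalev-Shwartz [16]. Their analysis uses a linear loss and a frozen top layer, so the gradient stays constant while a layer is trained. Their algorithm therefore amounts to $k$ gradient evaluations, each of which waits for the previous one. In this work we ask whether the waiting is necessary: *does data with $k$ levels require $k$ rounds of training?*

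It does not, and for random models we find the price of using fewer rounds. First, we show that a single measurement suffices to simulate many iterations of the algorithm of [16]. This holds for every model that satisfies a separation condition and a rank condition. Second, we show that for random models in which every patch can occur, $R$ rounds succeed with batch size about $d^{\alpha_Rk}$, where
$$\alpha_R=\frac{1}{1-(1-1/s)^R}.$$
For $s=2$ the exponents are $2,\frac43,\frac87,\dots$, and they approach the exponent $1$ of layerwise training. Third, we prove that $\alpha_R$ is optimal for every $R$ and every $s\ge2$, whatever the architecture or the loss.

The lower bound concerns learners that see approximate averages, such as gradients, and it does not restrict learners that inspect individual examples. The results for random models require a large number of classes, and we report no experiments.

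## 2 Related Work

The relevant works fall into three groups: (1) algorithms for hierarchical generative models, (2) moment methods for latent trees, and (3) lower bounds for statistical queries.

The model of [16] builds on that of Mossel [18]. Its version with random rules is the Random Hierarchy Model of Cagnetta et al. [2], who predicted that about $d^k$ examples suffice. The closest result to ours is that of Ren, Dandi, Krzakala and Lee [21], who prove that layerwise gradient descent learns non-degenerate instances from $d^{(1+o(1))k}$ examples, in $k$ consecutive stages. We reach exponent $(1+\epsilon)k$ in a number of stages that does not depend on $k$. Korchinski, Favero and Wyart [13] need far fewer examples when a constant fraction of the patches never occurs, again proceeding level by level. Their method has no signal in our random model, where the unlabeled images are uniformly distributed.

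Recovering a latent tree from low order moments by inverting transition matrices is a classical idea [3, 19], and our decoders are an instance of it. The new issue is how to divide these inversions between rounds. To verify the rank condition we use the split into nearly sparse and spread vectors from random matrix theory [15, 22].

Statistical queries were introduced by Kearns [12], and our lower bound uses a conditional form of the pairwise correlation argument [1, 6]. Separations between adaptive and non-adaptive queries appear in [11, 5, 4], for masked parities and for linear classifiers. Li and Mossel [14] track the decay of correlations through hierarchical functions and derive lower bounds for agnostic learning. Our recursion is in the same spirit, but it compares two models that agree on all their lower order marginals. An exponent with a form similar to $\alpha_R$ arises in batched bandits [20, 7]. We know of no earlier trade-off between rounds and precision for hierarchical generative models.

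## 3 Generative Model

An example is generated by starting from its label and repeatedly replacing every pixel by a patch. Since learning goes upward, we number the levels from the bottom, opposite to [16].

### 3.1 Formal Description

Every level has $C$ classes. For each $t\in[k]$ there are disjoint sets $S_{t,1},\dots,S_{t,C}\subseteq[C]^s$, each of size $d$. The label $y=z^k$ is uniform in $[C]$. Given $z^t\in[C]^{s^{k-t}}$, we obtain $z^{t-1}$ by replacing every pixel of class $c$ with an independent uniform patch from $S_{t,c}$. The observed image is $x=z^0$, and it has $n=s^k$ pixels. The *rule* $g_t$ maps the patches of $S_{t,c}$ to $c$, so applying $g_1,\dots,g_k$ patch by patch computes $y$ from $x$.

In the *saturated random model*, $d=C^{s-1}$, and the rules are independent and uniform among the maps $[C]^s\to[C]$ that take every value exactly $d$ times. In this case every $z^t$ is uniformly distributed.

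### 3.2 Rounds of Training

A *query* is a function $\phi:[C]^n\times[C]\to[-1,1]$. An *answer with tolerance $\tau$* is any number within $\tau$ of $\mathbb E\,\phi(x,y)$. In one *round* the learner submits at most $Q$ queries, and then receives all the answers. After $R$ rounds it outputs a classifier.

Consider any network with $Q$ parameters and per-example derivatives in $[-1,1]$. A gradient step, computed to accuracy $\tau$ in each coordinate, is one round. A fresh batch of $O(\tau^{-2}\log(Q/\delta))$ examples answers a round with probability $1-\delta$, so we think of $\tau^{-2}$ as the batch size.

## 4 Algorithm

For a class $c$ of level $t$, define its *mean image* by
$$v^t_c(j,b)=\Pr[z^t_j=c,\ y=b].$$
This is the multi-class form of the vectors used in [16]. The key observation of that work is that all patches in $S_{t,c}$ have the same mean image, namely $v^t_c/d$. Clustering the patches by their mean images therefore recovers $g_t$.

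To measure the mean image of a patch, it seems that we must first detect the patch, and so must know the layers below it. However, an average only requires an *unbiased estimate* of the patch indicator. We build such an estimate as a polynomial of degree $s$ in the pixels of a much lower level. Its coefficients depend on the unknown layers, but its monomials do not. We can thus measure the monomials first and find the coefficients afterwards.

### 4.1 Algorithm Description

The algorithm has three building blocks. Assume that $g_1,\dots,g_h$ are known, so that $z^h$ can be computed from $x$. Throughout, rules are recovered up to renaming the hidden classes.

#### 4.1.1 Measurement

For all labels $b$, positions $j_1,\dots,j_s$ and classes $a_1,\dots,a_s$, we query
$$\Pr[y=b,\ z^h_{j_1}=a_1,\dots,z^h_{j_s}=a_s].\tag{1}$$
There are at most $n^sC^{s+1}$ such numbers. Up to sign, they form the gradient of the linear loss for a linear layer on top of these conjunctions. This is the only block that accesses the data.

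#### 4.1.2 Linear Decoders

Let $M_{t,i}(c,a)$ be the fraction of patches $p\in S_{t,c}$ with $p_i=a$. Suppose that $g_{h+1},\dots,g_{t-1}$ have been recovered, and let $\ell=t-1-h$. The level-$h$ descendants of a pixel of level $t-1$ are indexed by words $w\in[s]^\ell$. Define
$$M_w=M_{t-1,w_1}\cdots M_{h+1,w_\ell},\qquad P=\sum_wM_wM_w^\top,\qquad \psi_{c,w}=M_w^\top P^{-1}e_c,$$
where the empty product is the identity. The decoder of class $c$ is
$$\Psi_c=\sum_w\psi_{c,w}(z^h_w).$$

#### 4.1.3 Clustering

For every $p\in[C]^s$, position $j$ of level $t$ and label $b$, let
$$u_p(j,b)=\mathbb E\Big[\mathbf 1_{y=b}\prod_{i=1}^s\Psi_{p_i}(\text{descendants of the $i$-th child of }j)\Big].$$
This is a linear combination of the numbers (1), and substituting the answers gives an estimate $\hat u_p$. Given a parameter $\lambda_t$, we discard the patches with $\|\hat u_p\|_\infty<\lambda_t/(2d)$. We join two remaining patches if their estimates are within $\lambda_t/(2d)$ in $\ell_\infty$. The clusters define $g_t$. When $t=k$, each cluster is named by the label at which its estimates are largest.

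#### 4.1.4 Complete Algorithm

Let $\sigma=s/(s-1)$, so that $\alpha_R=1+1/(\sigma^R-1)\le s$.

> **Algorithm 1: Clustering Many Layers per Round**
>
> **input:** $R,\lambda_1,\dots,\lambda_k$
>
> Set $h_i=\lfloor k(\sigma^i-1)/(\sigma^R-1)\rfloor$ for $i=0,\dots,R$.
>
> For $i=0,\dots,R-1$:
> 1. Query the numbers (1) at level $h=h_i$.
> 2. For $t=h_i+1,\dots,h_{i+1}$: compute the decoders, compute the estimates $\hat u_p$, and cluster them to get $g_t$.
>
> Return the composition of $g_1,\dots,g_k$.

For example, with $s=2$, $k=70$ and $R=3$, the rounds learn $10$, $20$ and $40$ layers. The leading exponent of the batch size is $80$, compared with $70$ for seventy rounds and $140$ for one round.

## 5 Theoretical Analysis

We first state two assumptions and analyze a single round under them. We then show that random models satisfy the assumptions, which gives the guarantee for the full algorithm. Finally, we prove the matching lower bound.

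### 5.1 Assumptions

**Assumption 1 (separation).** For every $t\in[k]$, the vectors $0,v^t_1,\dots,v^t_C$ are at pairwise $\ell_\infty$ distance at least $\lambda_t>0$.

**Assumption 2 (rank).** For every $t\in[k]$, we have $\sum_iM_{t,i}M_{t,i}^\top\succeq\rho I$, where $\rho>0$.

The first assumption plays the role of the norm and angle conditions in [16]. The second makes the decoders well defined.

For the saturated random model we fix $s\ge2$, take $C$ large in terms of $s$, and assume $k\le\sqrt C$. The letters $K$ and $\kappa$ denote large and small positive constants that may change between statements. These, and the constants in $O(\cdot)$, depend only on $s$. The error term in our exponents is
$$\Delta=\Big(1+\frac{k}{\log C}\Big)\log\log C.$$
As $C\to\infty$, we have $\Delta=o(k)$ whenever $k/\log\log C\to\infty$. If $C=n^{\Theta(1)}$, then $\Delta=\Theta(\log k)$.

### 5.2 A Single Round

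**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $g_1,\dots,g_h$ are known. If*
$$\tau<\frac{\lambda_t\,\rho^{s(t-1-h)/2}}{4d\,(nC)^{s/2}}\qquad\text{for all }h<t\le h',$$
*then one round with tolerance $\tau$ recovers $g_{h+1},\dots,g_{h'}$ exactly, in time $(nC)^{O(s)}$.*

The proof is in Appendix A. To interpret the condition, note that in a random model a squared correlation shrinks by a factor of about $d$ along each edge of the tree. Suppose that $D$ levels remain, and we want the rule $r$ levels above the known ones. The signal travels along one path of length $D-r$ from the label, and then along $s$ paths of length $r$. The batch size is therefore about
$$d^{\,D+(s-1)r}.\tag{2}$$
As $D$ decreases, the same batch size allows a larger $r$. The schedule of Algorithm 1 makes (2) equal in all rounds.

### 5.3 Full Network Training

**Theorem 2.** *There is a constant $K$ such that the following holds for the saturated random model, with probability at least $1-1/C$ over the rules. For every $R\ge1$, if $\tau^{-2}=d^\beta$ and*
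$$\beta\ge\alpha_Rk+K\Delta,$$
*then Algorithm 1, with $\lambda_t$ as in Lemma 1, returns a classifier with zero error. Each round takes polynomial time and polynomially many queries in $n$ and $C$.*

The main step is the following lemma. Both proofs are in Appendix B.

**Lemma 1.** *With probability at least $1-1/C$, the saturated random model satisfies Assumptions 1 and 2 with $\rho=1/(d\log^KC)$ and $\lambda_t=C^{-2}\rho^{(k-t)/2}$.*

### 5.4 Lower Bound

**Theorem 3.** *There is a constant $K$ such that the following holds for the saturated random model. Let $\tau^{-2}=d^\beta$, where*
$$0\le\beta\le\alpha_Rk-K\Delta.$$
*Then queries can be answered with tolerance $\tau$ so that every $R$-round learner with $RQ\le e^{d/K}$ has accuracy at most $2/C$, with probability at least $1-1/C$ over the rules and the learner's randomness.*

The difficulty is that the upper rules do not stay hidden. At these tolerances, a round can reveal marginals of rules far above those that it recovers. We deal with this by giving all such marginals away. The *shadow* of a rule records, for each axis-parallel line in $[C]^s$, the multiset of values that the rule takes on that line. Let $\mathcal F_h$ be the information consisting of $g_1,\dots,g_h$ and the shadows of all $k$ rules. The next lemma says that (2) limits the progress of a round even for a learner that knows $\mathcal F_h$.

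**Lemma 2.** *There are an integer $t_0=O(\log\log C)$, a number $\mu$ with $1\le d\mu\le K\log^2C$, and an event $\mathcal T$ of probability at least $1-C^{-2}$, with the following property. Let $D=k-h\ge t_0$, let $\phi$ be a query determined by $\mathcal F_h$, and let $\epsilon>0$. Then*
$$\Pr\big[\mathcal T\text{ and }|\mathbb E\,\phi(x,y)-a(\phi)|>\epsilon\big]\le e^{-\kappa d}/\epsilon$$
*in each of the following cases:*

1. *$\epsilon^2\ge2\mu^{D-t_0}$, and $a(\phi)$ is the mean of $\phi$ under an independent uniform image and label.*
2. *$t_0\le r<D$ and $\epsilon^2\ge\mu^{D+(s-1)r-st_0-1}$, and $a(\phi)$ is a suitable function of $\phi$ and $\mathcal F_{h+r}$.*

The proofs are in Appendix C, and we sketch the idea here. We draw a second model with the same shadows, and compare the two models level by level. A shadow has $O(C^s)$ bits, while a rule has about $C^s\log C$ bits. This gap forces the two computations apart within two levels, after which their correlation decays quickly. A component of the label function that is not determined by $\mathcal F_{h+r}$ must use all $s$ children of some pixel above level $h+r$. It therefore pays for $s$ long paths, as in (2).

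**Corollary 1.** *Let $K$ be a constant for which Theorems 2 and 3 hold, and let $\tau^{-2}=d^{k+2K\Delta}$. The least number of rounds in which polynomially many queries learn the saturated random model is $\log_\sigma(1+k/\Delta)+O(1)$. For $C=n^{\Theta(1)}$ this is $(1+o(1))\log_\sigma k$.*

**Proof.** Since $(\alpha_R-1)k=k/(\sigma^R-1)$, Theorem 2 applies if $\sigma^R\ge1+k/(K\Delta)$, and Theorem 3 applies if $\sigma^R\le1+k/(3K\Delta)$. ∎

## References

[1] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[2] F. Cagnetta, L. Petrini, U. Tomasini, A. Favero, M. Wyart. How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X*, 2024.

[3] J. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Math. Biosci.*, 1996.

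[4] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. arXiv:1911.04014.

[5] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. arXiv:1809.09165.

[6] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.

[7] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[9] T. Höglund. Sampling from a finite population: a remainder term estimate. *Scand. J. Statist.*, 1978.

[10] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? arXiv:0803.0924.

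[12] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[13] D. Korchinski, A. Favero, M. Wyart. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734.

[14] R. Li, E. Mossel. Noise sensitivity and learning lower bounds for hierarchical functions. arXiv:2502.05073.

[15] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.

[16] E. Malach, S. Shalev-Shwartz. A provably correct algorithm for deep learning that actually works. arXiv:1803.09522.

[17] L. Mackey, M. Jordan, R. Chen, B. Farrell, J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 2014.

[18] E. Mossel. Deep learning and hierarchal generative models. arXiv:1612.09057.

[19] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.

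[20] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.

[21] Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.

[22] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.

## A Proof of Theorem 1

We first show that the decoders are unbiased and have small coefficients.

**Lemma 3.** *Under Assumption 2, the expectation of $\Psi_c$ on the descendants of a pixel of class $c'$ is $\mathbf 1_{c=c'}$. Moreover, $\sum_{w,a}|\psi_{c,w}(a)|\le\sqrt{nC}\,\rho^{-\ell/2}$.*

**Proof.** Applying Assumption 2 to the sum over $w_\ell$, then over $w_{\ell-1}$, and so on, gives $P\succeq\rho^\ell I$. The entry $M_w(c',a)$ is the probability that descendant $w$ has class $a$, given that the pixel has class $c'$. Hence the expectation is entry $c'$ of $\sum_wM_w\psi_{c,w}=e_c$. Also,
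$$\sum_{w,a}\psi_{c,w}(a)^2=e_c^\top P^{-1}e_c\le\rho^{-\ell}.$$
This sum has at most $nC$ terms, so Cauchy–Schwarz gives the second claim. ∎

**Proof of Theorem 1.** Assume inductively that the rules below level $t$ have been recovered. Given $z^{t-1}$ and $y$, the descendants of different pixels of level $t-1$ are generated independently. By Lemma 3, $u_p(j,b)$ is therefore the probability that $y=b$ and that the children of $j$ form the patch $p$. Thus $u_p=v^t_c/d$ for $p\in S_{t,c}$, and $u_p=0$ if $p$ belongs to no class.

Expanding the product in the definition of $u_p$ and using Lemma 3, we get
$$\|\hat u_p-u_p\|_\infty\le\tau(nC)^{s/2}\rho^{-s\ell/2}<\frac{\lambda_t}{4d}.$$
By Assumption 1, exactly the patches that belong to no class are discarded. Two remaining patches are joined exactly when they have the same class.

For $t=k$ we have $v^k_c(1,b)=\mathbf 1_{b=c}/C$ and $\lambda_k\le1/C$, so the labels are also named correctly. All computations are linear algebra on $(nC)^{O(s)}$ numbers. ∎

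## B Proofs of Lemma 1 and Theorem 2

From now on the model is saturated and random, and $N=C^s=Cd$. A random rule can be written as $g(p)=\pi(p)_1$, where $\pi$ is a uniform permutation of $[C]^s$. We use three known results.

**Fact 1** ([17, Corollary 10.3]). Let $(Z_{pq})$ be an $N\times N$ array of symmetric $m\times m$ matrices, with sum zero and $\|Z_{pq}\|\le1$. Let $V=N^{-1}\|\sum_{p,q}Z_{pq}^2\|$. For $a>0$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_pZ_{p\pi(p)}\Big)\ge a\Big]\le m\exp\Big(-\frac{a^2}{12V+4\sqrt2\,a}\Big).$$

**Fact 2** (the functional form of [10, Theorem 5.1]). Suppose that for every $\pi$ there are weights $w_p\ge0$ with $\sum_pw_p^2\le L^2$, such that $F(\pi)\le F(\pi')+\sum_{p:\pi(p)\ne\pi'(p)}w_p$ for all $\pi'$. Then for all real $m$ and $a>0$,
$$\Pr[F\le m]\,\Pr[F\ge m+a]\le e^{-a^2/(16L^2)}.$$

**Fact 3.** Let $Z$ be the sum of $m$ draws without replacement from a finite population. The expectation of a convex function of $Z$ is at most its value under sampling with replacement, and Hoeffding's inequality holds for $Z$ [8]. Suppose that the population has size at least $2m$, variance $\varsigma^2>0$ and values in $[-M,M]$. Then the distribution function of the standardized $Z$ is uniformly within $O(M/(\varsigma\sqrt m))$ of the standard normal one [9]. In particular, $Z$ lies in any given interval of length $a$ with probability $O((a+M)/(\varsigma\sqrt m))$.

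All function spaces carry the inner product of the uniform probability measure. Let $H$ be the space of mean-zero functions on $[C]$. A rule defines an isometry $G:H\to L^2([C]^s)$ by $Gu=u\circ g$.

We have the orthogonal decomposition $L^2([C]^s)=\bigoplus_{I\subseteq[s]}H^{\otimes I}$. Let $A_I:H\to H^{\otimes I}$ be the component of $G$ in summand $I$, and note that $A_\emptyset=0$. For the rule $g_t$ we write $A_{t,I}$. For a singleton,
$$(A_iu)(a)=\mathbb E[u(g(p))\mid p_i=a],$$
so $A_{t,i}$ is the restriction of $M_{t,i}^\top$ to $H$.

**Lemma 4.** *Let $X$ be a fixed operator on $L^2([C]^s)$ with $\|X\|\le1$, and let*
$$m_X=K\Big(\|X\|_F\sqrt{\frac{\log C}{N}}+\frac{\log C}{\sqrt d}\Big).$$
*Then $\Pr[\|XG\|>m_X]\le C^{-3}$, and $\Pr[\|XG\|\ge m_X+a]\le2e^{-a^2d/32}$ for all $a>0$.*

**Proof.** Extend $G$ by zero on the constants. In orthonormal coordinates,
$$\sqrt d\,XG=\sum_px_pf_{\pi(p)}^\top,$$
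where the $x_p$ are the columns of $X$ and $f_q=e_{q_1}-\mathbf 1/C$.

Apply Fact 1 to the symmetric dilations of the matrices $x_pf_q^\top$. They sum to zero and have norm at most $1$. Since $\|\sum_px_px_p^\top\|\le1$ and $\|N^{-1}\sum_qf_qf_q^\top\|=1/C$, we have $V\le\max(1,\|X\|_F^2/C)$. The dimension is $N+C\le2C^s$, and the first claim follows.

For the second claim, write $\|XG\|=d^{-1/2}\sum_p(v^\top x_p)(f_{\pi(p)}^\top u)$ with Euclidean unit vectors $u,v$. Changing $\pi(p)$ changes term $p$ by at most $\sqrt{2/d}\,|v^\top x_p|$, and $\sum_p(v^\top x_p)^2\le1$. Now apply Fact 2 with $L^2=2/d$. ∎

Take $X$ to be the projection onto $H^{\otimes I}$, for which $\|X\|_F^2\le C^{|I|}$. By a union bound, there is $B=K\log C$ such that the event
$$\mathcal T=\big\{\|A_{t,I}\|\le B\,C^{(|I|-s)/2}\ \text{ for all }t\text{ and all }\emptyset\ne I\subsetneq[s]\big\}$$
has probability at least $1-C^{-2}$.

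The next lemma gives a lower bound for a fixed vector. Estimates of this kind also appear in [21].

**Lemma 5.** *For a fixed unit vector $u\in H$, each of $\|A_1^*u\|$ and $\|A_1u\|$ is at least $1/(24\sqrt d)$ with probability at least $1-e^{-\kappa C}$.*

**Proof.** Replacing $\pi$ by $\pi^{-1}$ turns $A_1$ into $A_1^*$, so it suffices to treat $A_1^*$. Let
$$F=\mathbb E_c|A_1^*u(c)|=\max_{\|v\|_\infty\le1}\frac1N\sum_pv(g(p))\,u(p_1).$$
Then $F\le\|A_1^*u\|$. For each $c$, the variable $Z=d\cdot A_1^*u(c)$ is a sum of $d$ draws without replacement from the $N$ numbers $u(p_1)$. Hence $\mathbb EZ^2=d(N-d)/(N-1)\in[d/2,d]$.

Since $\|u\|_\infty^2\le C\le d$, Fact 3 gives $\mathbb EZ^4\le dC+3d^2\le4d^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt d/6.$$
Thus $\mathbb EF\ge1/(6\sqrt d)$ and $\mathbb EF^2\le1/d$. The Paley–Zygmund inequality gives $\Pr[F\ge1/(12\sqrt d)]\ge1/144$. Fact 2 applies with $w_p=2|u(p_1)|/N$ and $L^2=4/N$, and the claim follows because $N/d=C$. ∎

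We now make this bound uniform in $u$.

**Lemma 6.** *Let $Yu=\sqrt d\,(A_1u,A_2u)$ and $\varepsilon=B^{-10}$. The probability that $\|Y\|\le2B$ and some unit $u\in H$ has $\|Yu\|<\varepsilon/2$ is at most $e^{-\kappa C}$.*

**Proof.** Given a unit $u\in H$, call a class $c$ *light* if $|u(c)|\le B^2$. At most $C/B^4$ classes are not light. Let $\nu=1/(1000B)$, and call $u$ *spread* if $\|u\mathbf 1_{\rm light}\|\ge\nu$.

*Vectors that are not spread.* Such a vector is within $\nu$ of a vector of norm at most $1$ that is supported on at most $C/B^4$ classes. These sparse vectors have a $\nu$-net of size $\exp(O(CB^{-4}\log B))=e^{o(C)}$. Project the net onto $H$ and apply Lemma 5 to all its points.

Our vector $u$ is within $2\nu$ of a projected point, and that point has norm at least $1/2$. So, outside an event of probability $e^{-\kappa C}$, the bound $\|Y\|\le2B$ implies $\|Yu\|\ge1/48-4B\nu>1/100$ for all such $u$.

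*Spread vectors.* Reveal $g$ on the slabs $\{p:p_i=a\}$, for $i\in\{1,2\}$ and $a\le3C/4$, in the order $(i,a)=(1,1),(2,1),(1,2),(2,2),\dots$. Each slab contains between $d/4$ and $d$ new patches. The corner $\{p_1,p_2>3C/4\}$ has at least $N/16$ patches and is never revealed.

Let $\mathcal U$ be the event that every class occurs at least $d/32$ times in the corner. It does not depend on $u$, and by Hoeffding's inequality it fails with probability at most $Ce^{-d/512}$. Call a step *regular* if, just before it, every class has at least $d/32$ unrevealed occurrences. Regularity is determined by the past, and on $\mathcal U$ all steps are regular.

Fix a spread $u$, and let $Z_{i,a}=\sum_{p:p_i=a}u(g(p))$. Condition on the past at a regular step. At most a $32/B^4$ fraction of the unrevealed values are not light. Hence at least $d/8$ of the new values are light, except with probability $e^{-\kappa d}$.

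Condition also on the positions and values of the new values that are not light. The others are drawn without replacement from the unrevealed light values, of which there are at least $N/64\ge2d$. Since $u$ has mean zero, $|\mathbb E[u\mathbf 1_{\rm light}]|=|\mathbb E[u\mathbf 1_{\rm not\ light}]|\le B^{-2}$. The variance of $u$ on this population is therefore at least
$$\frac1{32}\min_{m}\mathbb E\big[(u-m)^2\mathbf 1_{\rm light}\big]\ge\frac{\nu^2-2B^{-4}}{32}\ge\frac{\nu^2}{64}.$$
By Fact 3, at a regular step,
$$\Pr\big[|Z_{i,a}|\le3\varepsilon\sqrt d\ \big|\ \text{past}\big]\le K\Big(\frac\varepsilon\nu+\frac{B^2}{\nu\sqrt d}\Big)+e^{-\kappa d}\le K'\varepsilon B.$$

We have $\|Yu\|^2\ge\sum Z_{i,a}^2/(Cd)$. So if $\|Yu\|\le\varepsilon$, at most $C/9$ of the revealed sums exceed $3\varepsilon\sqrt d$ in absolute value, and at least $5C/4$ of them do not. A union bound over the set of these slabs gives
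$$\Pr[\mathcal U,\ \|Yu\|\le\varepsilon]\le4^C(K'\varepsilon B)^{5C/4}.$$

The spread unit vectors contain an $\varepsilon/(4B)$-net of size at most $(9B/\varepsilon)^C$. The union bound over this net is $(KB^{9/4}\varepsilon^{1/4})^C=(KB^{-1/4})^C\le e^{-C}$. If all net points have $\|Yu\|>\varepsilon$ and $\|Y\|\le2B$, then all spread vectors have $\|Yu\|\ge\varepsilon/2$. ∎

**Proof of Lemma 1.** The matrices $M_{t,i}$ are doubly stochastic. Thus $\sum_iM_{t,i}M_{t,i}^\top$ preserves $H$ and has eigenvalue $s$ on the constants. On $\mathcal T$ we have $\|Y\|\le2B$ at every level. Lemma 6 then gives Assumption 2 for any $\rho\le B^{-20}/(4d)$.

For Assumption 1, let $c\ne c'$ and $f=\mathbf 1_c-\mathbf 1_{c'}\in H$. Then
$$v^t_c(1,\cdot)-v^t_{c'}(1,\cdot)=\frac1C\,A_{k,1}^*\cdots A_{t+1,1}^*f.$$
The rules are independent, so we can apply Lemma 5 to one factor at a time. Except with probability $ke^{-\kappa C}$, this function has norm at least $C^{-1}\rho^{(k-t)/2}\sqrt{2/C}\ge\lambda_t$, and its $\ell_\infty$ norm is at least as large. Also, $\sum_bv^t_c(1,b)=1/C$, so $\|v^t_c\|_\infty\ge C^{-2}\ge\lambda_t$. A union bound over $t,c,c'$ completes the proof. ∎

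**Proof of Theorem 2.** Substitute the parameters of Lemma 1 into Theorem 1 and take logarithms. We have $\log_d(1/\rho)=1+O(\log\log C/\log C)$ and $\log_dn=O(k/\log C)$. So a round from level $h$ to level $h'$ succeeds provided that
$$\beta\ge(k-h)+(s-1)(h'-h)+K\Delta.$$
The real numbers $x_i=k(\sigma^i-1)/(\sigma^R-1)$ satisfy $(k-x_i)+(s-1)(x_{i+1}-x_i)=\alpha_Rk$. Replacing each $x_i$ by $h_i=\lfloor x_i\rfloor$ increases the left side by at most $s$. Hence every round succeeds, and $h_R=k$. ∎

## C Proofs of Lemma 2 and Theorem 3

The shadow of $g$ determines the average of $u\circ g$ over any one coordinate, as a function of the other coordinates. It therefore determines $A_I$ for all $I\ne[s]$. In particular, $\mathcal T$ is determined by $\mathcal F_0$.

Fix $h$, and let $D=k-h$. Independently for each $t>h$, draw $g'_t$ uniformly among the rules with the same shadow as $g_t$. The pairs $(g_t,g'_t)$ are independent across levels, and each $g'_t$ is a uniform rule. Given $\mathcal F_h$, the two sequences of upper rules are independent and identically distributed. Primes denote objects built from the second sequence.

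For $0\le t\le D$, let $T_t:H\to L^2([C]^{s^t})$ be the isometry that composes a function with the tree of rules $g_{h+1},\dots,g_{h+t}$. Let $\Omega_t=T_t^*T_t'$ and $\omega_t=\|\Omega_t\|\le1$. We have
$$T_t=\sum_{I\ne\emptyset}T_{t-1}^{\otimes I}A_{h+t,I}.$$
Term $I$ takes values in functions that depend only on the subtrees in $I$ and have mean zero in each of them. Terms with different $I$ are therefore orthogonal, also across the two models. Hence
$$\Omega_t=\sum_{I\ne\emptyset}A_{h+t,I}^*\,\Omega_{t-1}^{\otimes I}\,A'_{h+t,I}.\tag{3}$$

We first show that equal shadows do not keep the two models close.

**Lemma 7.** *$\Pr[\omega_2>1/4]\le e^{-\kappa d}$.*

**Proof.** Write $g,g'$ for the two rules at level $h+1$, and define the doubly stochastic matrix
$$J(c,c')=\frac1d\,\big|\{p:g(p)=c,\ g'(p)=c'\}\big|.$$
Let $W=\{(c,c'):J(c,c')>C^{-1/2}\}$, which has at most $\sqrt C$ entries in each row. Let $\eta=K_0/\log C$, and let $\mathcal E$ be the event that more than $\eta N$ patches have $(g(p),g'(p))\in W$.

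Let $q$ be the probability of $\mathcal E$ when the two rules are instead *independent*. Fix $g$, a candidate for $W$, and a set of $\lceil\eta N\rceil\le N/2$ patches. Reveal the second rule on these patches one by one. Each patch falls in $W$ with conditional probability at most $\sqrt C\,d/(N/2)=2/\sqrt C$. Thus
$$q\le2^{C^2}\,2^N\,(2/\sqrt C)^{\eta N}\le8^Ne^{-K_0N/2}.$$

Now return to rules with a common shadow. A shadow of probability $w$ contributes at most $\min(w,q/w)\le\sqrt q$ to $\Pr[\mathcal E]$. There are $sd$ lines and at most $4^C$ multisets for each, so there are at most $4^{sN}$ shadows. For $K_0$ large enough in terms of $s$,
$$\Pr[\mathcal E]\le4^{sN}\sqrt q\le e^{-N}.$$

Outside $\mathcal E$,
$$\|J\|_F^2\le C^{-1/2}\sum_{c,c'}J(c,c')+\sum_{(c,c')\in W}J(c,c')\le\sqrt C+\eta C\le2\eta C.$$
So $X=J^{\otimes s}$ satisfies $\|X\|\le1$ and $\|X\|_F^2\le(2\eta)^sN$. Since $s\ge2$, we get $m_X=O(1/\sqrt{\log C})\le1/8$.

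The $s$ pairs of inputs to the two rules at level $h+2$ are independent, and each has law $J/C$. Therefore $\Omega_2=G^*XG'$, where $G,G'$ are the isometries of these rules. The rule $g'_{h+2}$ is uniform and independent of $J$. Lemma 4 with $a=1/8$ completes the proof. ∎

Set
$$t_0=2+\lceil\log_2\log_2C\rceil,\qquad\mu=s2^sB^2/d.$$
The next two lemmas are deterministic.

**Lemma 8.** *If $\mathcal T$ holds and $\omega_2\le1/4$, then $\omega_t\le\mu^{t-t_0}/C$ for $t_0\le t\le D$.*

**Proof.** By (3), and since $\|A_{[s]}\|,\|A'_{[s]}\|\le1$,
$$\omega_t\le\omega_{t-1}^s+B^2\sum_{\emptyset\ne I\subsetneq[s]}C^{|I|-s}\omega_{t-1}^{|I|}.\tag{4}$$
With $\vartheta=2^sB^2/C$, this gives $\omega_t\le2\max(\omega_{t-1},\vartheta)^2$. By induction, $2\omega_{2+i}\le\max(2^{-2^i},4\vartheta^2)$, and so $\omega_{t_0}\le1/C$.

Once $\omega_{t-1}\le1/C$, we have $C^{|I|-s}\omega_{t-1}^{|I|}\le\omega_{t-1}/d$ for every nonempty $I$, including $[s]$. Then (4) gives $\omega_t\le\mu\,\omega_{t-1}$. ∎

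Next we isolate the part of the label function that is determined by $\mathcal F_{h+r}$, where $t_0\le r<D$. Let $\Pi_r$ be the projection onto the mean-zero functions on $[C]^{s^r}$. For $t>r$ let
$$\Pi_t=\sum_{\emptyset\ne I\subsetneq[s]}\Pi_{t-1}^{\otimes I}\otimes\mathsf E^{\otimes([s]\setminus I)},$$
where $\mathsf E$ projects onto the constants. By induction, $\Pi_t$ is an orthogonal projection that annihilates the constants and does not depend on the rules. For $t>r$,
$$\Pi_tT_t=\sum_{\emptyset\ne I\subsetneq[s]}(\Pi_{t-1}T_{t-1})^{\otimes I}A_{h+t,I}.\tag{5}$$
Only proper subsets appear in (5), so $\Pi_DT_D$ is determined by $\mathcal F_{h+r}$.

**Lemma 9.** *If $\mathcal T$ holds and $\omega_2\le1/4$, then*
$$\|T_D^*(\mathrm{Id}-\Pi_D)T'_D\|\le2C^{-s}\mu^{D+(s-1)r-st_0-1}.$$

**Proof.** Let $\Gamma_t=T_t^*\Pi_tT'_t$ and $\delta_t=\|\Omega_t-\Gamma_t\|$. We have $\Gamma_r=\Omega_r$. By (5), for $t>r$ the operator $\Gamma_t$ satisfies the recursion (3) without the term $I=[s]$. As in Lemma 8, it follows that $\|\Gamma_t\|\le1/C$ for all $t\ge r$.

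Telescoping gives $\|\Omega_{t-1}^{\otimes I}-\Gamma_{t-1}^{\otimes I}\|\le|I|\,C^{1-|I|}\delta_{t-1}$. Subtracting the two recursions, we get
$$\delta_t\le\omega_{t-1}^s+\mu\,\delta_{t-1}.$$
Since $\delta_r=0$, Lemma 8 yields
$$\delta_D\le C^{-s}\sum_{t=r+1}^D\mu^{D-t+s(t-1-t_0)}.$$
This geometric sum has ratio $\mu^{s-1}\le1/2$, so it is at most twice its first term. ∎

The last lemma turns small correlations into a bound for a single query.

**Lemma 10.** *Let $\zeta,\zeta'$ be vectors of squared norm at most $C$ that are independent and identically distributed given $\mathcal F_h$. Suppose that $\Pr[\mathcal T,\ \langle\zeta,\zeta'\rangle>\epsilon^2/2]\le\delta$. If $\varphi$ is determined by $\mathcal F_h$ and $\|\varphi\|\le1$, then*
$$\Pr[\mathcal T,\ |\langle\varphi,\zeta\rangle|>\epsilon]\le2\sqrt{2C\delta}/\epsilon.$$

**Proof.** Condition on $\mathcal F_h$. Let $q$ be the probability of $E=\{\langle\varphi,\zeta\rangle>\epsilon\}$, let $E'$ be the same event for $\zeta'$, and let $\delta'$ be the probability that $\langle\zeta,\zeta'\rangle>\epsilon^2/2$. Then
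$$\epsilon^2q^2\le\|\mathbb E[\mathbf 1_E\zeta]\|^2=\mathbb E[\mathbf 1_E\mathbf 1_{E'}\langle\zeta,\zeta'\rangle]\le\epsilon^2q^2/2+C\delta'.$$
Hence $q\le\sqrt{2C\delta'}/\epsilon$. Multiply by $\mathbf 1_{\mathcal T}$, average using Jensen's inequality, and repeat with $-\varphi$. ∎

**Proof of Lemma 2.** Let $f$ be the map from $z^h$ to the label. On uniform pairs $(z,b)$, define
$$\varphi(z,b)=\mathbb E[\phi(x,b)\mid z^h=z],\qquad\xi(z,b)=C\,\mathbf 1_{f(z)=b}-1.$$
Since $x$ is uniform, $\varphi$ is determined by $\mathcal F_h$. Also, $\|\varphi\|\le1$, $\|\xi\|^2=C-1$, and
$$\mathbb E\,\phi(x,y)=\mathbb E\varphi+\langle\varphi,\xi\rangle.$$

Let $u_b=\mathbf 1_b-1/C\in H$, so that $\xi(\cdot,b)=C\,T_Du_b$ and $\sum_b\|u_b\|^2\le1$. For any orthogonal projection $X$ acting on the variable $z$,
$$\langle X\xi,X\xi'\rangle=C\sum_b\langle u_b,T_D^*XT'_Du_b\rangle\le C\,\|T_D^*XT'_D\|.\tag{6}$$

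In the first case, take $\zeta=\xi$ and $a(\phi)=\mathbb E\varphi$. In the second case, take $\zeta=(\mathrm{Id}-\Pi_D)\xi$ and $a(\phi)=\mathbb E\varphi+\langle\varphi,\Pi_D\xi\rangle$, which is a function of $\phi$ and $\mathcal F_{h+r}$ by (5). In both cases $\mathbb E\,\phi(x,y)-a(\phi)=\langle\varphi,\zeta\rangle$.

By (6), together with Lemma 8 or Lemma 9 respectively, $\langle\zeta,\zeta'\rangle\le\epsilon^2/2$ whenever $\mathcal T$ holds and $\omega_2\le1/4$. Lemmas 7 and 10 now give the claim, after decreasing $\kappa$. ∎

We can now prove the lower bound.

**Proof of Theorem 3.** Define $\beta_1$ by $\tau^2=\mu^{\beta_1}$. Since $0\le\beta\le sk$, we have $\beta_1=\beta+O(\Delta)$. Let
$$\gamma=\beta_1+st_0+1,\qquad\gamma'=\gamma+(s-1)(t_0+1).$$
If the constant $K$ in the theorem is large enough, its hypothesis implies
$$k\ge t_0+3,\qquad\gamma'\le\alpha_Rk-(s-1)(t_0+3).\tag{7}$$
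We define deterministic levels $0=h_0\le\dots\le h_R\le k-t_0-3$, and an *ideal answer* to each query of round $i=0,\dots,R-1$.

If $\gamma\le k$, set all $h_i=0$. Then $\tau^2\ge2\mu^{k-t_0}$, and we take the ideal answer from the first case of Lemma 2, with $\epsilon=\tau$.

If $\gamma>k$, set
$$r_i=t_0+\Big\lceil\frac{\gamma-k+h_i}{s-1}\Big\rceil,\qquad h_{i+1}=h_i+r_i.$$
Then $h_{i+1}+\gamma'-k\le\sigma(h_i+\gamma'-k)$. Using (7) and $\alpha_R-1\le s-1$, we get
$$h_R\le(\gamma'-k)(\sigma^R-1)=\frac{\gamma'-k}{\alpha_R-1}\le k-t_0-3.$$
Moreover, $(k-h_i)+(s-1)r_i\ge\gamma$. So the second case of Lemma 2 applies with $h=h_i$, $r=r_i$ and $\epsilon=\tau$, and we take the ideal answer from it.

The actual answer to a query is the ideal answer if this is within $\tau$ of the truth, and the exact expectation otherwise. It always has tolerance $\tau$.

Fix the learner's randomness, and consider the run in which it receives only ideal answers. By induction, the queries of round $i$ are determined by $\mathcal F_{h_i}$, and the output $\hat f$ is determined by $\mathcal F_{h_R}$. By Lemma 2, the probability that $\mathcal T$ holds and some ideal answer in this run errs by more than $\tau$ is at most $RQe^{-\kappa d}/\tau$. If no ideal answer does so, the actual run coincides with this run.

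Finally, apply the first case of Lemma 2 to $\phi(x,b)=\mathbf 1_{\hat f(x)=b}$, with $h=h_R$ and $\epsilon=1/C$. This is allowed because $k-h_R\ge t_0+3$ and $2\mu^3\le C^{-2}$. Here $a(\phi)=1/C$, so the accuracy in the actual run exceeds $2/C$ with probability at most
$$C^{-2}+(RQ/\tau+C)\,e^{-\kappa d}.$$
Since $k\le\sqrt C$, we have $1/\tau\le d^{sk/2}=e^{o(d)}$. For $RQ\le e^{\kappa d/2}$, this probability is at most $1/C$. ∎
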